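# Optimal Stochastic Trust-Region Methods under the Strong Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the oracle complexity of finding an $\varepsilon$-stationary point of a smooth nonconvex finite sum under the strong growth condition. Let $\rho$ be the growth constant, $L_f$ and $L$ the smoothness constants of the objective and of its $n\ge\rho$ components, and $D$ the initial gap. The complexity is $\Theta(\min\{\rho L_f,\sqrt\rho L\}D\varepsilon^{-2})$, and the lower bound holds for all randomized algorithms. For all sufficiently small $\varepsilon$, a stochastic trust-region method attains this order without knowing $\rho$, $L_f$, $L$ or $D$. This removes the logarithm and the step-size restriction from the $O(\varepsilon^{-2}\log(1/\varepsilon))$ theorem of Yang and Wang. It also improves the bound for tuned SGD by a factor of up to $\sqrt\rho$. With equality constraints, the method finds an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ oracle calls, compared with their $O(\varepsilon^{-4}\log(1/\varepsilon))$.

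## 1. Introduction

Fitting a model to $n$ observations leads to the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
If the model interpolates the data, the sampled gradients vanish together with the full gradient. The strong growth condition (SGC) makes this quantitative:
$$\mathbb E_i\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2\qquad\text{for all }x.\tag{2}$$
Write $L_f$ for the smoothness constant of $f$, $L$ for that of the components, and $D=f(x_0)-\inf f$. Under (2), stochastic gradient descent (SGD) with step size $1/(\rho L_f)$ reaches gradient norm $\varepsilon$ in $O(\rho L_fD\varepsilon^{-2})$ oracle calls [3].

Yang and Wang [1] proposed a stochastic trust-region method in order to avoid choosing this step size. Their Theorem 4.7 states a complexity of $O(\varepsilon^{-2}\log(1/\varepsilon))$. It requires the step multipliers to stay below $2/(\rho L_f)$, so it still depends on knowledge of the problem, and its constant is at least of order $\rho L_fD$. For the constrained problem
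$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{3}$$
they use a quadratic penalty and state a complexity of $O(\varepsilon^{-4}\log(1/\varepsilon))$.

Removing the logarithm alone would only recover the bound for SGD. We show that the correct constant is
$$\Lambda:=\min\{\rho L_f,\ \sqrt\rho\,L\},$$
and that a trust-region method can attain it without being told its value. The contributions are the following.

- **Unconstrained problems.** A new stochastic trust-region method, which uses no problem constants, returns an $\varepsilon$-stationary point with high probability after $C\Lambda D\varepsilon^{-2}+o(\varepsilon^{-2})$ expected oracle calls. Here $C$ is absolute. The guarantee holds below an explicit accuracy threshold (Theorem 4.7 and Corollary 4.8).
- **Constrained problems.** With a normal step added, the same method returns an $\varepsilon$-KKT point after $O(\sqrt\tau\,\varepsilon^{-2})$ expected calls, where $\tau$ is the growth constant of the Lagrangian (Theorem 4.10).
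- **Optimality.** For $n\ge\rho$, every randomized algorithm needs $\Omega(\Lambda D\varepsilon^{-2})$ calls, even when each component is $L$-smooth. With known constants, this bound is attained at every nontrivial accuracy, with no additive term (Corollary 5.5).

## 2. Literature review

Rates for SGD under strong growth were obtained in [2] for convex problems and in [3] for nonconvex ones. The nonconvex analysis of stochastic line search in [4] has the same restriction $2/(\rho L_f)$ as [1]. AdaGrad attains the exponent $\varepsilon^{-2}$ without tuning [5, 6], but those bounds grow at least linearly with $\rho$.

Recursive variance reduction [7, 8] solves (1) in $O(n+\sqrt n\,LD\varepsilon^{-2})$ calls, and it has been analyzed under gradient-dependent variance in [9]. Adaptation to unknown oracle regimes is studied in [10, 11]. The closest algorithmic precedent is [11], which treats heavy-tailed noise. It maintains several momentum and variance-reduced estimators along one trajectory and moves along a weighted average of their normalizations. Our inner routine uses the same device. The use of online learning to choose nonconvex steps appears in [12], and our potential functions follow the analysis of methods with random models [13, 14]. What we add is control of noise that scales with the gradient, at every radius and every stopping time. This lets a ratio test find the optimal radius.

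Lower bounds based on chains of hidden directions were developed in [15, 16]. Peng, Tang and Jia [17] obtained the $\sqrt n$ lower bound for individually smooth sums by letting each component carry a weak signal about each direction. We use their idea and the radial map of [15]. The additional difficulty here is that (2) must hold everywhere, so the noise has to vanish at every stationary point.

For equality constraints under bounded variance, complexities of order $\varepsilon^{-4}$ are known, up to logarithms [18], and variance reduction gives $\varepsilon^{-3}$ [19]. Iteration bounds of order $\varepsilon^{-2}$ hold under accuracy conditions on the gradient estimates [20, 21]. Our bound counts individual samples. Scaling the normal and tangential steps separately is also the basis of [22].

To our knowledge, the optimal dependence on $(\rho,L_f,L)$ was not previously known, nor was a method that attains it without tuning.

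## 3. Problem Statement and Algorithm

An oracle call returns $f_i(x)$ and $\nabla f_i(x)$ for one index and one point. Our methods draw indices independently and uniformly.

### 3.1. Unconstrained Stochastic Optimization

The trial point is selected from a path of $M$ short steps inside the trust region. The algorithms contain a projector $P(x)$ and a correction $p^\perp(x)$. For problem (1), set $P=I$ and $p^\perp=0$.

Let $\mathcal J$ be the set of pairs $j=(m,\beta)$, where $m\le M$ is a power of two (including $1$) and $\beta\in\{0,1\}$. Its size is $q=2(\lfloor\log_2M\rfloor+1)$. From past sampled gradients $g_s$ and gradient differences $d_s$, form
$$v_t^{(m,\beta)}=\frac1m\sum_{r=1}^m\big(g_{t-m+r-1}+\beta r\,d_{t-m+r-1}\big).\tag{4}$$
For $\beta=0$ this is a moving average. For $\beta=1$ the differences transport each old gradient to the current point. All $q$ estimators share the same oracle calls. Below, $0/0=0$, and $\Pi$ is the Euclidean projection onto the probability simplex in $\mathbb R^{\mathcal J}$.

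**Algorithm 1: Trial path from $x$ with radius $\Delta$**

1. Set $\delta=\Delta/M$, $A_0=0$, $w_0=(1/q,\dots,1/q)$, and $y_t=x$ for $t\le0$.
2. For $t=-M,\dots,-1$, draw $i_t$ and set $g_t=\nabla f_{i_t}(x)$ and $d_t=0$.
3. For $t=0,\dots,M-1$:
   - Set $u_t^j=P(y_t)v_t^j/\|P(y_t)v_t^j\|$ and $u_t=\sum_jw_t^ju_t^j$.
   - Set $y_{t+1}=y_t-\delta u_t+p^\perp(y_t)$.
   - Draw $i_t$. Set $g_t=\nabla f_{i_t}(y_t)$, $d_t=\nabla f_{i_t}(y_{t+1})-g_t$, and $A_{t+1}=A_t+f_{i_t}(y_t)-f_{i_t}(y_{t+1})$.
   - Set $\gamma_t=(\langle g_t,u_t^j\rangle)_{j\in\mathcal J}$ and $w_{t+1}=\Pi\big(w_t+\gamma_t/(\sum_{s=0}^t\|\gamma_s\|^2)^{1/2}\big)$.

Each index is drawn after the step that it evaluates. Hence $A_t$ is an unbiased estimate of the actual reduction. The outer method compares it with $\varepsilon\Delta$, the reduction predicted by a linear model of slope $\varepsilon$.

**Algorithm 2: Stochastic trust-region method**

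The inputs are $x_0$, $\varepsilon>0$, $\bar\Delta>0$ and $M\in\mathbb N$. Set $\Delta_0=\bar\Delta$ and $c_0=1/100$. For $k=0,1,\dots$:

1. Run Algorithm 1 from $x_k$ with radius $\Delta_k$. Choose $t^*\in\arg\max_{0\le t\le M}A_t$ and set $r_k=A_{t^*}/(\varepsilon\Delta_k)$.
2. If $r_k\ge c_0$, the iteration is *successful*. Set $x_{k+1}=y_{t^*}$ and $\Delta_{k+1}=\min\{2\Delta_k,\bar\Delta\}$.
3. Otherwise set $x_{k+1}=x_k+p^\perp(x_k)$ and $\Delta_{k+1}=\Delta_k/2$, and apply the following stopping test.
   - Set $z=y_t$, with $t$ uniform on $\{0,\dots,M-1\}$.
   - Compute $q^2$ independent averages $\bar g$, each of $\lceil M/q^2\rceil$ sampled gradients at $z$.
   - If more than half satisfy $\|P(z)\bar g\|\le\varepsilon/2$, return $\hat x=z$.

When $M\ge q^2$, an iteration uses at most $5M$ oracle calls.

### 3.2. Equality-Constrained Optimization via Normal Steps

For problem (3), as in [1], the map $c$ and its Jacobian $\nabla c$ are available exactly. With $\dagger$ denoting the pseudoinverse, take
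$$P(x)=I-\nabla c(x)^\dagger\nabla c(x),\qquad p^\perp(x)=-\nabla c(x)^\dagger c(x).$$
Each short step then needs one evaluation of $(c,\nabla c)$ and one factorization. No penalty parameter is used.

Before Algorithm 2, we run a restoration phase that uses no samples. While $\|c(x)\|>(\bar\Delta/M)^3$, it replaces $x$ by $x+\alpha p^\perp(x)$. Here $\alpha$ is the largest number in $\{1,1/2,1/4,\dots\}$ that reduces $\|c\|$ to at most $(1-\alpha/2)\|c(x)\|$.

## 4. Global Convergence Analysis

In both settings, define
$$\chi(x)=\|P(x)\nabla f(x)\|,\qquad \sigma(x)^2=\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2.$$
The letter $C$ denotes absolute constants whose value may change from line to line.

### 4.1. Convergence Analysis for the Unconstrained Problem

**Assumption 1.** The $f_i$ are continuously differentiable, and there are $0<L_f\le L$ such that, for all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|\le L_f\|x-y\|,\qquad \mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$

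The individual smoothness assumed in [1] implies Assumption 1.

**Assumption 2.** The function $f$ is bounded below, and (2) holds with $\rho\ge1$.

Throughout this subsection we suppose that
$$M\ge C_0\,\rho\max\{q^2,\kappa^4\},\qquad \kappa:=\frac{\Lambda\bar\Delta}{M\varepsilon},\tag{5}$$
where $C_0$ is a sufficiently large absolute constant. The constants $C$ in the lemmas do not depend on $C_0$. With $\omega=(\rho/M)^{1/4}$, condition (5) says that $\omega\max\{\sqrt q,\kappa\}\le C_0^{-1/4}$.

We use two standard results. The first is Lenglart's inequality [23]. Suppose that $X_t\ge0$ is adapted, $V_t$ is predictable and nondecreasing, $X_0=V_0=0$, and $X-V$ is a supermartingale. Then every bounded stopping time $\nu$ satisfies
$$\mathbb E\max_{t\le\nu}\sqrt{X_t}\le3\,\mathbb E\sqrt{V_\nu}.\tag{6}$$
The second is the regret bound for adaptive projected gradient steps on a set of diameter $\sqrt2$ [24]. For every $j$ and $t$, it gives
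$$\sum_{s=0}^{t-1}\langle g_s,u_s^j-u_s\rangle\le2\Big(\sum_{s=0}^{t-1}\|\gamma_s\|^2\Big)^{1/2}.\tag{7}$$

In Lemmas 4.1–4.6 we fix an iteration $k$, condition on its past, and write $\Delta=\Delta_k$. The first lemma collects the properties on which the others rest.

**Lemma 4.1.** *Put $\ell=\Lambda/\sqrt\rho$. There is a deterministic function $h$ such that the following hold.*

1. *The steps satisfy $\|y_{t+1}-y_t\|\le2\delta$.*
2. *On the polygonal path through the $y_t$, the function $h$ is $\ell$-Lipschitz and $\sqrt{\chi^2+\sigma^2}\le h\le\sqrt\rho\,\chi$.*
3. *We have $f(y_t)-f(y_{t+1})\ge\delta\langle\nabla f(y_t),u_t\rangle-2\Lambda\delta^2$. An unsuccessful iteration satisfies $f(x_{k+1})\le f(x_k)+2\Lambda\delta^2$.*

*Proof.* Parts 1 and 3 follow from $\|u_t\|\le1$ and $L_f\le\Lambda$. By Minkowski's inequality, $\sqrt{\chi^2+\sigma^2}=(\mathbb E_i\|\nabla f_i\|^2)^{1/2}$ is $L$-Lipschitz. The function $\sqrt\rho\,\chi$ is $\sqrt\rho L_f$-Lipschitz. Let $h$ be the one with the smaller constant, and use (2). ∎

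Let $\mathcal F_t$ be generated by the indices $i_s$ with $s<t$. Then $u_t^j$, $w_t$ and $y_{t+1}$ are $\mathcal F_t$-measurable. Sums over time start at zero unless stated otherwise. Set
$$h_t=h(y_t),\qquad S_t=\sum_{s<t}\chi(y_s),\qquad Q_t=\Big(\sum_{s<t}h_s^2\Big)^{1/2},$$
$$B=\Lambda\Delta,\qquad H=\tfrac12\sqrt M\,h_0,\qquad R_t=S_t+H+B.$$
The next lemma bounds the accumulated noise by a small multiple of the accumulated gradient norms and two deterministic terms.

**Lemma 4.2.** *On every sample path, $H\le S_M+B$, and $Q_t\le2\omega R_t$ for $0\le t\le M$.*

*Proof.* By Lemma 4.1, the total variation of $h_0^2,\dots,h_{t-1}^2$ is at most
$$2\ell\delta\cdot2\sum_{s<t}h_s\le4BS_t/M.$$
Since $\min_{0\le s<M}h_s\le\sqrt\rho S_M/M$, it follows that $H^2\le\omega^4S_M^2/4+BS_M\le(S_M+B)^2$. The same variation bound gives
$$\max_{0\le s<t}h_s\le2M^{-1/2}(H^2+BS_t)^{1/2}\le2M^{-1/2}R_t.$$
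Therefore $Q_t^2\le\sqrt\rho\,S_t\cdot2M^{-1/2}R_t\le2\omega^2R_t^2$. ∎

Let $Z_t=A_t-f(y_0)+f(y_t)$ be the error in the estimated reduction.

**Lemma 4.3.** *There is an absolute constant $C_1\ge1$ such that every stopping time $0\le\nu\le M$ satisfies*
$$\mathbb E\max_{t\le\nu}|Z_t|\le24\,\omega\delta\,\mathbb ER_\nu,\tag{8}$$
$$\mathbb E\big(S_\nu-A_\nu/\delta\big)_+\le\tfrac1{100}(\mathbb ES_\nu+H)+C_1B.\tag{9}$$

*Proof.* The process $Z$ is a martingale. Its increment at step $t$ is, up to sign, the integral of $\nabla f_{i_t}-\nabla f$ along $[y_t,y_{t+1}]$. Its conditional $L^2$ norm is therefore at most $2\delta(h_t+2\ell\delta)$. Since $\ell\delta\sqrt M=B/\sqrt{\rho M}\le\omega B$, the square root of the predictable variation at time $\nu$ is at most
$$2\delta(Q_\nu+2\omega B)\le8\omega\delta R_\nu.$$
Applying (6) to $Z^2$ proves (8).

For (9), let $m$ be the power of two with $400^2\rho\le m<2\cdot400^2\rho$. By (5), $m\le M$. Take $\beta=1$ if $\sqrt\rho L\le\rho L_f$, and $\beta=0$ otherwise. Put $j=(m,\beta)$ and $e_t=v_t^j-\nabla f(y_t)$. Then
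$$e_t=\frac1m\sum_{s=t-m}^{t-1}\big(g_s-\nabla f(y_s)\big)+e_t',$$
where, using summation by parts when $\beta=1$,
$$e_t'=\begin{cases}\dfrac1m\displaystyle\sum_{s=t-m}^{t-1}\big(\nabla f(y_s)-\nabla f(y_t)\big),&\beta=0,\\[3mm] \displaystyle\sum_{s=t-m}^{t-1}\frac{s-t+m+1}{m}\big(d_s-\mathbb E[d_s\mid\mathcal F_s]\big),&\beta=1.\end{cases}$$

Condition on $\mathcal F_{t-m}$. Martingale differences are orthogonal, so the first term of $e_t$ has $L^2$ norm at most $(h_{t-m}+2m\ell\delta)/\sqrt m$. The $L^2$ norm of $e_t'$ is at most $2mL_f\delta$ if $\beta=0$, and at most $2\sqrt mL\delta$ if $\beta=1$. By the choice of $(m,\beta)$,
$$\mathbb E\big[\|e_t\|\,\big|\,\mathcal F_{t-m}\big]\le h_{t-m}/\sqrt m+C\Lambda\delta.$$
The event $\{t<\nu\}$ is contained in $\{t-m<\nu\}$, which belongs to $\mathcal F_{t-m}$. Also $h_s=h_0$ for $s<0$. Summing over $t<M$ gives
$$\mathbb E\sum_{t<\nu}\|e_t\|\le\sqrt{\rho/m}\,\mathbb ES_\nu+\sqrt m\,h_0+CB\le\tfrac1{400}\mathbb ES_\nu+C\omega H+CB.\tag{10}$$

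The definition of $u_t^j$ implies $\langle\nabla f(y_t),u_t^j\rangle\ge\chi(y_t)-2\|e_t\|$. Together with part 3 of Lemma 4.1, this yields
$$\begin{aligned}S_\nu-\frac{A_\nu}{\delta}\le{}&2\sum_{t<\nu}\|e_t\|+2B+\frac{|Z_\nu|}{\delta}+\sum_{t<\nu}\langle g_t,u_t^j-u_t\rangle\\&+\Big|\sum_{t<\nu}\langle g_t-\nabla f(y_t),u_t^j-u_t\rangle\Big|.\end{aligned}$$
We have $\mathbb E[\|\gamma_t\|^2\mid\mathcal F_t]\le qh_t^2$. By (7) and (6), the positive part of the fourth term has mean at most $6\sqrt q\,\mathbb EQ_\nu$. By (6), the last term has mean at most $6\,\mathbb EQ_\nu$. Combining these bounds with (8), (10) and Lemma 4.2 gives
$$\mathbb E(S_\nu-A_\nu/\delta)_+\le\tfrac1{200}\mathbb ES_\nu+C\sqrt q\,\omega\,\mathbb ER_\nu+CB.$$
For large $C_0$ we have $C\sqrt q\,\omega\le1/200$, which proves (9). ∎

**Lemma 4.4.** *Given $z$, the following holds with probability at least $1-2^{-q^2}$: the stopping test passes if $\chi(z)\le\varepsilon/4$, and fails if $\chi(z)>\varepsilon$.*

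*Proof.* Call an average *bad* if $\|\bar g-\nabla f(z)\|>\chi(z)/2$. By Chebyshev's inequality, this has probability at most $4\rho q^2/M\le1/16$. Hence at least half of the averages are bad with probability at most $2^{q^2}16^{-q^2/2}=2^{-q^2}$. Every other average satisfies $\chi(z)/2\le\|P(z)\bar g\|\le3\chi(z)/2$, which gives both claims. ∎

We next show that a small radius usually leads to success or termination.

**Lemma 4.5.** *Let $c_1=1/(5000C_1)$. If $\Lambda\Delta\le c_1\varepsilon M$, then with probability at least $3/4$ the iteration is successful or the algorithm stops.*

*Proof.* Put $\Theta=\max\{\varepsilon M/50,H/2\}$, so that $C_1B\le\Theta/100$. Let $\nu$ be the first $t$ with $S_t\ge\Theta$, or $M$ if there is none. Since $\omega\le1/10$, Lemma 4.2 gives
$$S_\nu\le\Theta+Q_\nu\le\Theta+\tfrac15(S_\nu+3\Theta).$$
Thus $S_\nu\le2\Theta$, and the right side of (9) is at most $\Theta/20$. By Markov's inequality, $A_\nu/\delta\ge S_\nu-\Theta/2$ with probability at least $9/10$. If this event occurs and $S_M\ge\Theta$, then $A_\nu\ge\delta\Theta/2\ge c_0\varepsilon\Delta$, so the iteration is successful.

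If $S_M<\Theta$, then $H\le S_M+B<2\Theta$, which forces $\Theta=\varepsilon M/50$. Given such a path, $\chi(z)>\varepsilon/4$ has probability at most $4/50$. By Lemma 4.4 and $q\ge2$, the total exceptional probability is at most $1/10+4/50+1/16<1/4$. ∎

At a large radius, a step may be accepted by mistake. The following lemma limits the resulting loss.

**Lemma 4.6.** *Let $p_k$ be the conditional probability of success. For every $\Delta\le\bar\Delta$,*
$$\mathbb E[f(x_k)-f(x_{k+1})]\ge(p_k-\tfrac1{10})\,c_0\varepsilon\Delta.$$

*Proof.* Write $A^*=A_{t^*}\ge0$, $U=c_0\varepsilon\Delta$, and $Y=\max_{t\le M}|Z_t|+2\Lambda\delta^2$. Apply (9) with $\nu=M$ and use $H\le S_M+B$. This gives
$$\delta\,\mathbb ES_M\le2\,\mathbb EA^*+C\delta B.$$
We also have $R_M\le2S_M+2B$, $\Lambda\delta^2\le\omega\delta B$ and $\delta B\le\kappa\varepsilon\Delta$. Hence (8) and (5) give
$$\mathbb EY\le C\omega(\mathbb EA^*+\kappa\varepsilon\Delta)\le\tfrac1{20}(\mathbb EA^*+U).$$
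Let $I$ be the indicator of success. Then $f(x_k)-f(x_{k+1})\ge IA^*-Y$. Moreover, $IA^*\ge IU$ and $A^*\le IA^*+(1-I)U$. The expected decrease is therefore at least
$$\tfrac{19}{20}p_kU-\tfrac1{20}(2-p_k)U=(p_k-\tfrac1{10})U.\qquad∎$$

**Theorem 4.7.** *Suppose that Assumptions 1 and 2 and condition (5) hold. Then Algorithm 2 stops almost surely, and its number $N$ of iterations satisfies*
$$\mathbb EN\le\bar N:=C(1+\kappa)\Big(1+\frac{D}{\varepsilon\bar\Delta}\Big).$$
*The expected number of oracle calls is at most*
$$C\Big(\frac{\Lambda D}{\varepsilon^2}+\frac{MD}{\varepsilon\bar\Delta}+\frac{\Lambda\bar\Delta}{\varepsilon}+M\Big).\tag{11}$$
*The output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1-\bar NM^{-4\log_2M}$.*

*Proof.* Let $\mathbb E_k$ denote expectation given the past of iteration $k$. Define
$$\Phi_k=f(x_k)-\inf f+\tfrac23c_0\varepsilon\Delta_k\ge0.$$
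On $\{k<N\}$ we have $\mathbb E_k[\Delta_{k+1}-\Delta_k]\le(3p_k-1)\Delta_k/2$. Lemma 4.6 then gives $\mathbb E_k[\Phi_k-\Phi_{k+1}]\ge c_0\varepsilon\Delta_k/5$. Summing over a finite horizon and using monotone convergence, we obtain
$$\mathbb E\sum_{k<N}\Delta_k\le C(D/\varepsilon+\bar\Delta).\tag{12}$$

All radii belong to $\{2^{-j}\bar\Delta:j\ge0\}$. Let $\Delta^*$ be the largest element of this set that does not exceed $c_1\varepsilon M/\Lambda$. Then $\bar\Delta/\Delta^*\le1+2\kappa/c_1$. Put
$$\Psi_k=\mathbf 1_{\{k<N\}}\big(\log_2(\Delta^*/\Delta_k)\big)_+.$$
This process is nonnegative, starts at zero, and increases by at most one per iteration. When $\Delta_k<\Delta^*$, success or termination lowers it by at least one. By Lemma 4.5, on $\{k<N\}$,
$$\mathbb E_k[\Psi_{k+1}-\Psi_k]\le-\frac12+\frac{3\Delta_k}{2\Delta^*}.$$
Summing in the same way gives $\mathbb EN\le(3/\Delta^*)\,\mathbb E\sum_{k<N}\Delta_k$. With (12), this proves $\mathbb EN\le\bar N$. Multiplying by $5M$ gives (11).

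By Lemma 4.4, the probability of an incorrect stop is at most $2^{-q^2}\mathbb EN$. Finally, $q\ge2\log_2M$. ∎

The parameter $M$ can be chosen from $\varepsilon$ alone.

**Corollary 4.8.** *Suppose that Assumptions 1 and 2 hold. Fix any $\bar\Delta>0$ and set $M=\lceil\varepsilon^{-9/10}\rceil$. There is an absolute constant $C_0'$ such that, whenever*
$$\varepsilon^{-1/2}\ge C_0'\rho\max\{1,(\Lambda\bar\Delta)^4\},$$
*the expected number of oracle calls is at most*
$$C\min\{\rho L_f,\sqrt\rho L\}\,D\varepsilon^{-2}+C\big(D\bar\Delta^{-1}\varepsilon^{-19/10}+(1+\Lambda\bar\Delta)\varepsilon^{-1}\big).$$
*The probability that $\|\nabla f(\hat x)\|>\varepsilon$ tends to zero faster than any power of $\varepsilon$.*

*Proof.* We have $\kappa^4\le(\Lambda\bar\Delta)^4\varepsilon^{-2/5}$ and $q^2\le C\varepsilon^{-2/5}$. Thus (5) holds, and Theorem 4.7 applies. ∎

We do not claim that this threshold is sharp. Some threshold is necessary, however, for a sampling method that is given neither $n$ nor any problem constant. Such a method must stop when all components are zero. Now take $f_1(x)=n(x-a)^2/2$ and all other components zero, so that $\rho=n$. For large $a$, and then large $n$, the method most likely never samples $f_1$ and returns a point far from $a$.

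### 4.2. Convergence Analysis for the Equality-Constrained Problem

We keep Assumption 1 and replace Assumption 2 by the following two conditions.

**Assumption 3.** The Jacobian $\nabla c$ is $L_c$-Lipschitz, with $L_c>0$. For some $\bar c>0$, the set $\mathcal X=\{x:\|c(x)\|\le\bar c\}$ contains $x_0$. On $\mathcal X$, the function $f$ is bounded below, $\nabla c$ has full row rank with singular values at least $\sigma_{\min}>0$, and $\|(I-P)\nabla f\|\le G$.

Assumption 3 takes the place of the compactness and constraint qualification assumptions in [1]. There, the singular value bound is stated at feasible points and applied at the iterates. We state it on a set that the iterates provably do not leave. If $x_0$ is feasible, $\bar c$ may be arbitrarily small.

**Assumption 4.** There is $\tau\ge1$ such that, for all $x\in\mathcal X$ and all multipliers $\lambda$,
$$\mathbb E_i\|\nabla f_i(x)+\nabla c(x)^\top\lambda\|^2\le\tau\|\nabla f(x)+\nabla c(x)^\top\lambda\|^2.$$

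This is the growth condition of [1, Assumption 8]. Since $\chi(x)=\min_\lambda\|\nabla f(x)+\nabla c(x)^\top\lambda\|$, a point is an *$\varepsilon$-KKT point* when $\chi(x)\le\varepsilon$ and $\|c(x)\|\le\varepsilon$. Define
$$\Gamma=GL_c/\sigma_{\min},\qquad \Lambda_c=\min\{\tau(L_f+\Gamma),\ \sqrt\tau(L+\Gamma)\},$$
$$R_c=2\|c(x_0)\|/\sigma_{\min},\qquad D_c=f(x_0)-\inf_{\mathcal X}f+GR_c+L_fR_c^2/2,$$
where $x_0$ is the point before restoration. We require
$$\bar\delta:=\bar\Delta/M\le\min\big\{2L_c,\ \sigma_{\min}/(2L_c),\ \sqrt{\bar c/(2L_c)}\big\}.\tag{13}$$

**Lemma 4.9.** *Suppose that Assumptions 1, 3, 4 and condition (13) hold. Restoration ends after $O(\log(2+1/\bar\delta))$ steps, at a point where $f-\inf_{\mathcal X}f\le D_c$. Each subsequent trial path satisfies $\|c\|\le2L_c\delta^2$, and Lemma 4.1 holds with $(\tau,\Lambda_c)$ in place of $(\rho,\Lambda)$.*

*Proof.* For $x\in\mathcal X$ and $\alpha\in[0,1]$,
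$$\|c(x+\alpha p^\perp(x))\|\le(1-\alpha)\|c(x)\|+\frac{L_c\alpha^2\|c(x)\|^2}{2\sigma_{\min}^2}.$$
Restoration therefore accepts some $\alpha\ge\min\{1,\sigma_{\min}^2/(2L_c\bar c)\}$, and $\|c\|$ decreases geometrically. The length of each step is at most $2/\sigma_{\min}$ times the decrease in $\|c\|$, so the total length is at most $R_c$. Each step lies in the range of $I-P$. Hence $f$ increases by at most $GR_c+L_fR_c^2/2$. At the end, $\|c\|\le\bar\delta^3\le2L_c\bar\delta^2$.

Now suppose that $\|c(y)\|\le2L_c\delta^2$ with $\delta\le\bar\delta$. Let $p=-\delta u+p^\perp(y)$, where $u=P(y)u$ and $\|u\|\le1$. By (13), $\|p^\perp(y)\|\le2L_c\delta^2/\sigma_{\min}\le\delta$, so $\|p\|^2\le2\delta^2$. For $\alpha\in[0,1]$,
$$\|c(y+\alpha p)\|\le2(1-\alpha)L_c\delta^2+\alpha^2L_c\delta^2\le2L_c\delta^2.$$
If $u=0$, then $\|c(y+p)\|\le L_c\delta^2/2=2L_c(\delta/2)^2$. The bound on $\|c\|$ thus persists along each path and after either radius update. In particular, all paths lie in $\mathcal X$. Smoothness also gives
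$$f(y+p)\le f(y)-\delta\langle\nabla f(y),u\rangle+(2\Gamma+L_f)\delta^2.$$
This proves parts 1 and 3 of Lemma 4.1.

For part 2, observe that
$$\chi(x)^2+\sigma(x)^2=\min_\lambda\mathbb E_i\|\nabla f_i(x)+\nabla c(x)^\top\lambda\|^2\le\tau\chi(x)^2.$$
This minimum and the one defining $\chi$ are attained at the same multiplier, whose norm is at most $G/\sigma_{\min}$. Inserting the multiplier of one point at another shows that $\chi$ is $(L_f+\Gamma)$-Lipschitz on $\mathcal X$, and that $\sqrt{\chi^2+\sigma^2}$ is $(L+\Gamma)$-Lipschitz there. Choose $h$ as before. ∎

**Theorem 4.10.** *Suppose that Assumptions 1, 3, 4 and condition (13) hold, and that (5) holds with $(\tau,\Lambda_c)$ in place of $(\rho,\Lambda)$. Then the cost and probability bounds of Theorem 4.7 hold with $(\Lambda_c,D_c)$ in place of $(\Lambda,D)$, and with the conclusion*
$$\chi(\hat x)\le\varepsilon,\qquad\|c(\hat x)\|\le2L_c(\bar\Delta/M)^2.$$
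*In particular, fix $\bar\Delta$ and set $M=\lceil\varepsilon^{-9/10}\rceil$. As $\varepsilon\to0$, the method returns an $\varepsilon$-KKT point with probability tending to one, using at most $C\Lambda_cD_c\varepsilon^{-2}+O(\varepsilon^{-19/10})$ expected oracle calls.*

*Proof.* The proofs of Lemmas 4.2–4.6 and Theorem 4.7 use only Assumption 1, Lemma 4.1, the inequality $\min\{\rho L_f,\sqrt\rho L\}\le\Lambda$, and a lower bound for $f$ on the iterates. By Lemma 4.9, they apply with the stated substitutions. The feasibility bound holds because $\hat x$ lies on a trial path. For the stated $M$, conditions (5) and (13) hold for small $\varepsilon$, and $\|c(\hat x)\|=O(\varepsilon^{9/5})$. ∎

## 5. Optimality of the Complexity Bounds

### 5.1. An Upper Bound at Every Accuracy

With known constants, no threshold on $\varepsilon$ is needed. Smoothness of $f$ and (2) give $\mathbb E_i\|\nabla f_i(x_0)\|^2\le2\rho L_fD$. Smoothness of the components gives a bound of order $\sqrt\rho$ instead.

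**Lemma 5.1.** *Under Assumptions 1 and 2, $\mathbb E_i\|\nabla f_i(x_0)\|^2\le4\sqrt\rho\,LD$.*

*Proof.* As in Ekeland's principle [25], fix $\eta>0$ and let $y$ minimize $f(y)+\eta\|y-x_0\|$. Then $\|\nabla f(y)\|\le\eta$ and $\|y-x_0\|\le D/\eta$. By Minkowski's inequality and (2) at $y$,
$$(\mathbb E_i\|\nabla f_i(x_0)\|^2)^{1/2}\le\sqrt\rho\,\eta+LD/\eta.$$
Taking the infimum over $\eta$ proves the claim. ∎

The next proposition uses the recursion of [8] and its standard analysis. Lemma 5.1 is what removes the start-up cost.

**Proposition 5.2.** *Suppose that Assumptions 1 and 2 hold. Set $\alpha=1/(4\rho)$ and $\eta=1/(4\sqrt\rho L)$. Let $v_0$ be the average of $K$ sampled gradients at $x_0$, and iterate*
$$x_t=x_{t-1}-\eta v_{t-1},\qquad v_t=\nabla f_{i_t}(x_t)+(1-\alpha)\big(v_{t-1}-\nabla f_{i_t}(x_{t-1})\big).$$
*Then, using at most $3K$ oracle calls,*
$$\frac1K\sum_{t<K}\mathbb E\|\nabla f(x_t)\|^2\le\frac{24\sqrt\rho\,LD}{K}.$$

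*Proof.* The error $e_t=v_t-\nabla f(x_t)$ satisfies
$$\mathbb E\|e_t\|^2\le(1-\alpha)\mathbb E\|e_{t-1}\|^2+2\alpha^2\rho\,\mathbb E\|\nabla f(x_t)\|^2+2L^2\eta^2\mathbb E\|v_{t-1}\|^2.$$
Lemma 5.1 gives $K\,\mathbb E\|e_0\|^2\le4\sqrt\rho LD$. Unrolling the recursion and summing, we obtain
$$\sum_{t<K}\mathbb E\|e_t\|^2\le4\sqrt\rho LD+\frac12\sum_{t<K}\mathbb E\big(\|\nabla f(x_t)\|^2+\|v_t\|^2\big).$$
Since $L_f\eta\le1/4$, the descent inequality gives
$$\sum_{t<K}\mathbb E\big(\|\nabla f(x_t)\|^2+\tfrac34\|v_t\|^2\big)\le\frac{2D}\eta+\sum_{t<K}\mathbb E\|e_t\|^2.$$
Combining the two bounds proves the claim. ∎

### 5.2. A Lower Bound for Randomized Algorithms

An algorithm may now know all constants and choose both indices and points adaptively. The hard function is a chain in which each link switches off its own noise once it has been passed.

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$. For $v\in\mathbb R^p$, let
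$$\pi(v)=v/\sqrt{1+\|v\|^2},\qquad\varphi(v)=\tfrac12(\|v\|-1)_+^2.$$
Take $T\ge1$, $b\ge1$, and unit vectors $\theta_0,\dots,\theta_T\in\mathbb R^p$. For $z=(z_0,\dots,z_T)$, write $\pi_j=\pi(z_j)$ and $s_j=\langle\theta_j,\pi_j\rangle$. Set $\psi_0=1$, and $\psi_j=\psi(s_j)$ for $j\ge1$. For $\zeta=(\zeta_0,\dots,\zeta_T)$, put $|\zeta|=\max_j\|\zeta_j\|$. Define
$$F(z)=\frac{b^2}2\|z_0\|^2-bs_0+\sum_{j=1}^T\big[\varphi(z_j)-\psi_{j-1}(2+s_j)\big],$$
$$W_\zeta(z)=(1-\psi_1)\langle\zeta_0,\pi_0\rangle+\sum_{j=1}^T\psi_{j-1}(1-\psi_j)\langle\zeta_j,\pi_j\rangle.$$
The block $z_0$ handles moderate accuracies, at which the gap allows only one link.

**Lemma 5.3.** *There is an absolute constant $C_2\ge1$ for which the following hold.*

1. *$\nabla F$ is $C_2b^2$-Lipschitz, and $\nabla W_\zeta$ is $C_2|\zeta|$-Lipschitz. Moreover, $F(0)-\inf F\le3T$, $W_\zeta(0)=0$ and $|W_\zeta|\le2T|\zeta|$.*
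2. *$\|\nabla W_\zeta(z)\|\le C_2|\zeta|\,\|\nabla F(z)\|$ for every $z$.*
3. *If $s_T\le1/2$, then $\|\nabla F(z)\|\ge1/C_2$. If $|\langle\theta_0,z_0\rangle|\le\|z_0\|/4$, then $\|\nabla F(z)\|\ge b/C_2$.*

*Proof.* The map $\pi$ and its first two derivatives are bounded in operator norm independently of $p$, and $\nabla\varphi$ is $1$-Lipschitz. Each summand involves at most two consecutive blocks. Splitting the sums into even and odd terms gives Lipschitz constants independent of $T$. The value bounds follow from $F(0)=-2$, $\|\pi_j\|\le1$ and $s_0\le\|z_0\|$. This proves part 1.

Let $r_j=\sqrt{1+\|z_j\|^2}$. The Jacobian $J_j$ of $\pi$ at $z_j$ is symmetric. It acts as $r_j^{-1}$ on $z_j^\perp$ and as $r_j^{-3}$ along $z_j$. For $j\ge1$,
$$\nabla_jF=\nabla\varphi(z_j)-w_jJ_j\theta_j,\qquad w_j=\psi_{j-1}+\mathbf 1_{\{j<T\}}\psi'(s_j)(2+s_{j+1}).$$
Here $0\le w_j\le\bar w:=1+3\|\psi'\|_\infty$. With $\bar r=2+2\bar w$, we claim that
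$$s_j\le1/2\quad\Longrightarrow\quad\|\nabla_jF\|\ge w_j/\bar r^3.\tag{14}$$
If $\|z_j\|\ge1+2\bar w$, then $\|\nabla\varphi(z_j)\|\ge2\bar w$, and (14) follows. Otherwise $r_j\le\bar r$, and there are two cases.

- If $\|z_j\|\le1$ or $s_j\le0$, then $\langle\nabla\varphi(z_j),\theta_j\rangle\le0$. Hence $\langle\nabla_jF,\theta_j\rangle\le-w_j/r_j^3$.
- If $\|z_j\|>1$ and $0<s_j\le1/2$, the part of $\theta_j$ orthogonal to $z_j$ has squared norm $1-s_j^2/\|\pi_j\|^2\ge1/2$. Since $\nabla\varphi(z_j)$ is parallel to $z_j$, we get $\|\nabla_jF\|\ge w_j/(\sqrt2\,r_j)$.

This proves (14). Next, for $j\ge1$,
$$\nabla_jW_\zeta=J_j\big[\psi_{j-1}(1-\psi_j)\zeta_j+\psi'(s_j)\,\xi_j\theta_j\big],$$
where
$$\xi_j=-\psi_{j-1}\langle\zeta_j,\pi_j\rangle+\mathbf 1_{\{j<T\}}(1-\psi_{j+1})\langle\zeta_{j+1},\pi_{j+1}\rangle-\mathbf 1_{\{j=1\}}\langle\zeta_0,\pi_0\rangle.$$
This block vanishes when $s_j\ge1/2$. Otherwise its norm is at most $C|\zeta|w_j$, where we use $w_1\ge1$ for the last term of $\xi_1$. Likewise, $\nabla_0W_\zeta$ vanishes when $s_1\ge1/2$, and otherwise has norm at most $|\zeta|w_1$. Squaring, summing and applying (14) proves part 2.

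If $s_T\le1/2$, the first $j\ge1$ with $s_j\le1/2$ has $w_j\ge\psi_{j-1}=1$, so (14) gives the first claim of part 3. For the second, note that $\nabla_0F=b^2z_0-bJ_0\theta_0$. Its norm is at least $b$ if $z_0=0$ or $\|z_0\|\ge2$. In the remaining case, its part orthogonal to $z_0$ has norm at least $b\sqrt{15}/(4\sqrt5)$. ∎

**Theorem 5.4.** *There is an absolute constant $c_2>0$ with the following property. Let $n\ge\rho\ge1$, $0<L_f\le L$, $D>0$ and $0<\varepsilon^2\le c_2L_fD$. In a sufficiently large dimension, consider any randomized algorithm that makes fewer than $c_2\Lambda D\varepsilon^{-2}$ oracle calls. There is an instance of (1) such that:*

- *$f$ is $L_f$-smooth, every $f_i$ is $L$-smooth, and $f(0)-\inf f\le D$;*
- *$\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2$ for every $i$ and every $x$;*
- *with probability at least $0.99$, all query points and the output satisfy $\|\nabla f\|\ge3\varepsilon/2$.*

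*Proof.* **The instance.** Set
$$\mu=\frac{\Lambda}{2C_2\rho},\qquad\alpha=\min\Big\{2C_2\varepsilon,\frac{\sqrt{\mu D}}2\Big\},\qquad b=\frac{2C_2\varepsilon}\alpha,\qquad T=\Big\lfloor\frac{\mu D}{4\alpha^2}\Big\rfloor.$$
Then $b\ge1$ and $T\ge1$, and at least one of them equals $1$. Let $a=\sqrt\rho/(8C_2)$ if $\rho\ge16$, and $a=0$ otherwise.

Independently draw $\theta_j$ uniformly from $\{\pm p^{-1/2}\}^p$ and $\zeta_{ij}$ from $\mathcal N(0,a^2I/p)$, for $1\le i\le n$ and $0\le j\le T$. Write $\zeta_i=(\zeta_{ij})_j$ and $\bar\zeta=n^{-1}\sum_i\zeta_i$. Define
$$F_i=F-W_{\zeta_i},\qquad f_i(x)=\frac{\alpha^2}\mu F_i\Big(\frac{\mu x}\alpha\Big).$$
The average of the $F_i$ is $\bar F=F-W_{\bar\zeta}$.

**Admissibility.** With probability tending to one as $p\to\infty$, we have $|\zeta_i|\le2a$ for all $i$ and $|\bar\zeta|\le2a/\sqrt n$. On this event, $C_2|\zeta_i|\le\sqrt\rho/4$ and $C_2|\bar\zeta|\le1/4$. Part 2 of Lemma 5.3 gives, at every point,
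$$\|\nabla\bar F\|\ge\tfrac34\|\nabla F\|,\qquad\|\nabla F_i\|\le(1+\sqrt\rho/4)\|\nabla F\|.\tag{15}$$
For $\rho\ge16$, this implies $\|\nabla f_i\|\le\sqrt\rho\|\nabla f\|$. For $\rho<16$, all components are equal and the inequality is immediate.

The gap of $f$ is at most $4T\alpha^2/\mu\le D$. If $c_2\le1/(32C_2^3)$, then
$$\mu b^2=\max\{\mu,\ 16C_2^2\varepsilon^2/D\}\le L_f/(2C_2).$$
Thus $f$ has smoothness constant at most $\mu(C_2b^2+1/4)\le L_f$. Each $f_i$ has smoothness constant at most $\mu(C_2b^2+\sqrt\rho/4)\le L$.

**A truncated oracle.** Put $K=1+\lfloor a^2/(64b^2)\rfloor$. Then $K\ge\rho/(Cb^2)$ and $T\ge\mu D/(8\alpha^2)$. Hence $TK\ge c_2\Lambda D\varepsilon^{-2}$ for small $c_2$. Counting the output and padding if necessary, the algorithm produces $TK$ points. We express them in the variable $z=\mu x/\alpha$ and divide them into $T$ rounds of $K$ points.

Consider a modified oracle that, in round $j$, answers with the function obtained from $F_i$ by replacing $\psi_l$ by zero for all $l\ge j$. In this modified run, with no conditioning on admissibility, define the following events.

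- For $1\le j\le T$, $\mathcal B_j$ is the event that one of the first $jK$ points has $s_j\ge1/4$.
- $\mathcal B_0$ is the event that one of the first $K$ points has $|\langle\theta_0,z_0\rangle|>\|z_0\|/4$.

Fix $j\ge1$. Condition on the algorithm's random seed and on the data of all other blocks. Replies before round $j$ do not involve the data of block $j$. Replies in round $j$ involve them only through $\theta_j+\zeta_{ij}$. The first $jK$ points are therefore functions of at most $K-1$ such vectors. List these vectors in order of first access, and pad the list to length $K-1$ with fresh copies. Given $\theta_j$, they are independent with law $\mathcal N(\theta_j,a^2I/p)$.

Under a reference law in which these vectors have mean zero, the points are independent of $\theta_j$. Hoeffding's inequality then bounds the probability of $\mathcal B_j$ by $2TKe^{-p/32}$. Under the reference law, the likelihood ratio has second moment $\exp((K-1)p/a^2)\le e^{p/64}$. (If $K=1$, the ratio is $1$.) The Cauchy–Schwarz inequality gives
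$$\mathbb P(\mathcal B_j)\le\sqrt{2TK}\,e^{-p/128}.$$
The same bound holds for $\mathcal B_0$. Indeed, in round 1 the data of block $0$ enter only through $b\theta_0+\zeta_{i0}$, and the corresponding second moment is $\exp((K-1)b^2p/a^2)\le e^{p/64}$.

**Conclusion.** For large $p$, with probability at least $0.99$ the instance is admissible and no $\mathcal B_j$ occurs. Each $\psi_l$ that the modified oracle deleted then vanishes near the queried point. By induction on the queries, the modified and true runs coincide.

All points have $s_T<1/4$. If $T=1$, they also satisfy $|\langle\theta_0,z_0\rangle|\le\|z_0\|/4$. Since $b=1$ or $T=1$, part 3 of Lemma 5.3 gives $\|\nabla F\|\ge b/C_2$ at all of them. By (15),
$$\|\nabla f\|\ge\frac{3\alpha b}{4C_2}=\frac{3\varepsilon}2.$$
Averaging over the random instance yields a fixed admissible instance with the required probability. ∎

**Corollary 5.5.** *Let $n\ge\rho$ and $\varepsilon^2\le c_2L_fD$. Under Assumptions 1 and 2, the dimension-free minimax number of oracle calls needed to obtain $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ is*
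$$\Theta\big(\min\{\rho L_f,\sqrt\rho L\}\,D\,\varepsilon^{-2}\big).$$
*The same order holds for the expected number of calls needed to obtain $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1/2$. Both statements remain true if every component is required to be $L$-smooth.*

*Proof.* For SGD with step size $1/(\rho L_f)$, the descent inequality gives $K^{-1}\sum_{t<K}\mathbb E\|\nabla f(x_t)\|^2\le2\rho L_fD/K$; see [3]. Run SGD or the method of Proposition 5.2, whichever has the smaller bound, and return a uniformly chosen iterate. This gives the upper bounds, using Markov's inequality for the second criterion.

Theorem 5.4 gives the lower bounds. For expected cost, stop the algorithm at four times its worst-case expected number of calls. This lowers its success probability by at most $1/4$. ∎

The lower bound also applies to (3). Append a variable $x_{d+1}$ on which $f$ does not depend, and impose $x_{d+1}=0$. Assumptions 3 and 4 then hold with $G=0$ and $\tau=\rho$. Thus the dependence on $\varepsilon$ and $\tau$ in the leading term of Theorem 4.10 cannot be improved in general.

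## 6. Conclusion

Under strong growth, finding an $\varepsilon$-stationary point takes $\Theta(\min\{\rho L_f,\sqrt\rho L\}D\varepsilon^{-2})$ oracle calls. The classical SGD bound is therefore optimal when $L\ge\sqrt\rho L_f$, and otherwise it can be improved by the factor $\sqrt\rho L_f/L$. For small $\varepsilon$, a stochastic trust-region method attains the optimal order without problem constants, and it extends to equality constraints with the same exponent.

The results are theoretical, and the absolute constants have not been optimized. Two questions remain open: the sharp accuracy threshold for methods that do not know the constants, and the optimal dependence on the constraint curvature $\Gamma$.
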